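# Synaptic plasticity moves the boundary of the fixed-point phase in random neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed points organize the joint dynamics of neurons and synapses, but our knowledge of them in large asymmetric networks comes mostly from replica calculations and from averages over the couplings. We prove results that hold for a single network with probability tending to one. The network has tanh neurons, independent Gaussian couplings of gain $g$, and Hebbian, feedback or homeostatic plasticity with any time constant. For monostable neurons, every nondegenerate solution of the static mean-field equation is realized by exactly one fixed point on one side of an explicit line, and by exponentially many, at an explicit rate, on the other. For Hebbian strength at most one, and away from marginal cases, we determine all stable fixed points. It follows that feedback learning of any strength $\delta>0$ keeps a stable fixed point beyond $g=1$, and that its activity appears discontinuously exactly when $\delta>\sqrt2$. For moderate homeostasis with a nonzero set point and $g$ slightly above one, slowing the synapses destabilizes the last stable fixed point, although the set of fixed points does not change. Sufficiently strong Hebbian learning creates exponentially many stable fixed points at any gain. We do not prove positivity of a Lyapunov exponent.

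## I. INTRODUCTION

A neural circuit changes its connections while it runs. Whether its activity comes to rest is therefore a question about neurons and synapses together. The first things to know about this system are its fixed points and their stability.

The reference model is the random network of Sompolinsky, Crisanti and Sommers [1], whose silent state gives way to chaos at gain $g=1$. Wainrib and Touboul [2] linked this transition to a proliferation of fixed points. Stubenrauch *et al.* [3] computed the growth rate of their number, and Touboul [4] recently proved the formula for the *expected* number. An exponentially large expectation does not show that a typical network has any nonzero fixed point of macroscopic size. Second-moment results exist for isotropic spherical models [5], but to our knowledge not for the fixed points of this network.

Clark and Abbott [6] added Hebbian synapses. They found by mean-field theory that the transition becomes discontinuous at Hebbian strength one, and they estimated the number of stable fixed points (see also [7]). Du and Huang [8] treated Hebbian, feedback and homeostatic rules with the quasi-potential method [9], which studies the Boltzmann measure of the squared speed at zero temperature. Their replica calculation predicts that the last two rules change neither the location nor the type of the transition. It does not distinguish stable from unstable fixed points, and it does not involve the synaptic time constant.

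Here we give a rigorous fixed-point theory for these three rules. The starting point is that the zero-speed partition function weights each fixed point by the inverse of its Jacobian determinant. This weight cancels the determinant in the Kac–Rice formula. In suitable coordinates the moments can then be evaluated to constant order, which is enough to control a single network. If the transition is understood as the loss of the last stable fixed point, we find that feedback and homeostasis change both its location and its type.

The stability conditions below have familiar mean-field forms: a bulk condition [6, 10], an outlier condition [11], and a resonance due to slow negative feedback [12]. The function $\Phi$ is the determinant term of [3, 4]. What is new is the proof that these quantities describe the actual fixed points of a typical network, and the resulting phase diagrams. The proofs borrow Kac–Rice planting [5, 13] and the martingale view of partition functions of Comets and Neveu [14].

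## II. FIXED-POINT THEORY OF LEARNING

In this section we define the model, state the general theorems, and describe the method. Complete proofs are in the appendices.

### A. Coupled dynamics and mean-field equation

For vectors of length $N$, write $\langle a\rangle=N^{-1}\sum_i a_i$, $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and $\|a\|^2=\langle |a|^2\rangle$. For matrices, $\|\cdot\|$ is the operator norm. We consider

$$
\dot x=-x+(gW+L)y,\qquad \tau\dot L=-L+\frac1N(ky+u)y^\top,\qquad y=\tanh x, \tag{1}
$$

with $g>0$, $k\in\mathbb R$ and $\tau\ge0$. The entries of $W$ are independent $\mathcal N(0,1/N)$. As in [4, 6], and unlike [8], we keep the diagonal. The $u_i$ are independent copies of a Gaussian variable, possibly constant, and are independent of $W$. The rules of [8] are the following.

- *Hebbian learning:* $u=0$.
- *Feedback learning:* $k=0$ and $u_i\sim\mathcal N(0,\delta^2)$.
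- *Homeostatic learning,* with rate $\kappa>0$ and set point $r$: $k=-\kappa$ and $u_i=\kappa r$.

"With high probability" (w.h.p.) refers to $N\to\infty$ with all parameters fixed. A fixed point is *stable* if all eigenvalues of the linearization of (1) have negative real part. It is *unstable* if some eigenvalue has positive real part.

Put $q=\|y\|^2$, $\hat y=y/\sqrt q$ and $\xi=W\hat y$. For every $\tau$, the nonzero fixed points are the solutions of

$$
\operatorname{artanh}y_i-kq\,y_i=g\sqrt q\,\xi_i+q\,u_i ,\qquad i=1,\dots,N. \tag{2}
$$

If $kq<1$ the neuron is monostable, and (2) has a unique root $y_i=Y_q(\xi_i,u_i)$.

Let $\nu$ be the law of a scalar pair $(\xi,u)$, where $\xi$ is standard Gaussian and independent of $u$. Set $F(q)=\mathbb E_\nu Y_q^2$. A *mean-field solution* is a number $q_*\in(0,1)$ with $kq_*<1$ and $F(q_*)=q_*$. It is *nondegenerate* if $F'(q_*)\ne1$.

With $Y=Y_q$ and $\operatorname{Re}z\ge0$, define

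$$
\chi_z=\Big[\frac{1+z}{1-Y^2}-\frac{kq}{1+\tau z}\Big]^{-1},\qquad
b_z=\frac{g\xi}{\sqrt q}+(kY+u)\Big(1+\frac1{1+\tau z}\Big), \tag{3}
$$

and

$$
\begin{aligned}
\Gamma&=g^2\,\mathbb E\chi_0^2, &\qquad \Gamma_\tau&=\sup_{\operatorname{Re}z\ge0}g^2\,\mathbb E|\chi_z|^2,\\
\Theta(z)&=1-\mathbb E[Y\chi_zb_z], & \Phi&=\tfrac12\max_{t\ge0}\big\{\mathbb E\ln(1+tg^2\chi_0^2)-t\big\}.
\end{aligned} \tag{4}
$$

Differentiating (2) gives $\partial_\xi Y=g\sqrt q\,\chi_0$ and $2\partial_qY=\chi_0b_0$. Hence $\Theta(0)=1-F'(q)$. The rate $\Phi$ is positive exactly when $\Gamma>1$. By the maximum principle, $\Gamma_\tau$ is attained on the imaginary axis. It equals $\Gamma$ if $k\ge0$ or $\tau=0$.

### B. Number and stability of fixed points

Let $\mathcal N_\epsilon$ count the fixed points for which $|q-q_*|<\sqrt\epsilon$ and the empirical law of $(\xi_i,u_i)$ is at 2-Wasserstein distance less than $\epsilon$ from $\nu$. We say that these fixed points *realize* $q_*$.

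**Theorem 1.** *Let $q_*$ be a nondegenerate mean-field solution.*

*(a) If $\Gamma<1$, then for all small $\epsilon$, $\mathcal N_\epsilon=1$ w.h.p.*

*(b) If $\Gamma>1$, then for every $\theta>0$ and all small $\epsilon$, $|N^{-1}\ln\mathcal N_\epsilon-\Phi|\le\theta$ w.h.p.*

Fixed points with non-Gaussian fields may also exist, so (b) is only a lower bound for the total number. The next theorem shows that, for $k\le1$, such fixed points are unstable.

Call a mean-field solution *stable* if $\Gamma_\tau<1$ and $\Theta$ has no zero in $\operatorname{Re}z\ge0$. Call it *unstable* if $\Gamma_\tau>1$, or if $\Gamma_\tau<1$, $\Theta(0)\neq0$ and $\Theta$ has a zero in $\operatorname{Re}z>0$. The remaining cases are marginal.

**Theorem 2.** *Let $k\le1$, $g\ne1$ and $\tau\ge0$, and suppose that no mean-field solution is marginal. Then w.h.p. each stable mean-field solution is realized by exactly one fixed point, this fixed point is stable, and all other nonzero fixed points are unstable.*

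The origin is w.h.p. stable for $g<1$ and unstable for $g>1$ [15]. When all fixed points are unstable, the center-stable manifold theorem shows that Lebesgue-almost no trajectory converges.

Strong Hebbian learning makes neurons bistable. Let $u=0$, fix $\xi_0>0$, and consider those $q$ for which

$$
kq>1,\qquad g\sqrt q\,\xi_0<\max_{0<y<1}(kqy-\operatorname{artanh}y). \tag{5}
$$

Let $\sigma$ be a fair random sign if $|\xi|<\xi_0$, and let $\sigma=\operatorname{sign}\xi$ otherwise. Take $Y_q$ to be the largest root of (2) if $\sigma=1$ and the smallest if $\sigma=-1$. Define $F$, $\Gamma_\tau$, $\Theta$ and stability as above, averaging also over $\sigma$.

**Theorem 3.** *If $q_*$ is a stable solution of $F(q)=q$ in the range (5), then for every $\theta>0$ there are w.h.p. at least $e^{N(S-\theta)}$ stable fixed points, where $S=\mathbb P(|\xi|<\xi_0)\ln2$.*

### C. The zero-speed partition function

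We use the field $\xi$ as the unknown. Near a nondegenerate mean-field solution, Eq. (2) and the condition $q=\|y\|^2$ determine $y$ as a function of $\xi$. The fixed points are then the zeros of

$$
G(\xi)=\xi-W\hat y(\xi).
$$

Integrate $(\beta/2\pi)^{N/2}\exp(-\frac\beta2\sum_iG_i^2)$ over $\xi$ and let $\beta\to\infty$, in the spirit of [8, 9]. A nondegenerate zero contributes $1/|D|$, where $D=\det G'(\xi)$. We therefore study

$$
Z=\sum_{G(\xi)=0}\frac1{|D|}. \tag{6}
$$

For fixed $\xi$, the vector $W\hat y(\xi)$ is standard Gaussian, so $\mathbb EZ\to1$. Higher moments reduce to integrals over replica overlaps. When $\Gamma>1$, four replicas suffice to show that $Z$ stays away from zero. Almost all of $Z$ comes from terms of size $e^{-N\Phi+o(N)}$, so there must be $e^{N\Phi+o(N)}$ such terms.

## III. RESULTS AND DISCUSSION

We now apply the theorems to the three rules. The calculations are in Appendix E.

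### A. Feedback learning

Let $Q(v)=\mathbb E\tanh^2(\sqrt v\,\xi)$. For $g>1$, define $v_g$ and $\delta_c(g)>0$ by

$$
g^2\,\mathbb E\operatorname{sech}^4(\sqrt{v_g}\,\xi)=1,\qquad
\delta_c(g)^2=\frac{v_g-g^2Q(v_g)}{Q(v_g)^2}. \tag{7}
$$

**Corollary 1.** *For feedback learning and every $\tau\ge0$, the following hold w.h.p.*

*(a) Let $g>1$. If $\delta>\delta_c(g)$, there is exactly one stable fixed point. If $0\le\delta<\delta_c(g)$, there are exponentially many fixed points, and all are unstable. As $g\downarrow1$, $\delta_c(g)^2\sim\frac43(g-1)$.*

*(b) If $\delta\le\sqrt2$ and $g<1$, the origin is the only stable fixed point. If $\delta>\sqrt2$ and $g<1$ is close to one, there is exactly one more.*

*(c) For fixed $\delta>0$, the activity $q_*$ of the stable fixed point in (a) tends to zero as $g\downarrow1$ if and only if $\delta\le\sqrt2$.*

Thus, for every $\delta>0$, a stable fixed point is still present just above $g=1$. This is in line with the negative Lyapunov exponent reported in [8] near $g=1.2$, $\delta=1$. The case $\delta=0$ says that the nonplastic network of [1] has, for every $g>1$, exponentially many fixed points with high probability.

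### B. Homeostatic learning

Assume $0<\kappa r^2<2$, which includes the values $\kappa=0.5$, $|r|\in\{0.6,0.8\}$ used in [8]. Put

$$
\tau_c(g)=\frac1{\sqrt{2\kappa}-\kappa|r|}\sqrt{\frac{2+2\kappa-\kappa^2r^2}{g^2-1}}. \tag{8}
$$

**Corollary 2.** *For every $\theta\in(0,1)$ and all $g>1$ close enough to one, the following hold w.h.p. If $\tau\le(1-\theta)\tau_c(g)$, there is exactly one stable fixed point. If $\tau\ge(1+\theta)\tau_c(g)$, all fixed points are unstable.*

In both cases $\Gamma<1$, so the condition $\Gamma_\tau<1$ fails at a nonzero frequency. The two networks have the same fixed points and the same quasi-potential. No criterion based on the quasi-potential alone can therefore locate this transition.

### C. Hebbian learning

**Corollary 3.** *For Hebbian learning and every $\tau\ge0$, the following hold w.h.p.*

*(a) If $k\le1$ and $g>1$, all fixed points are unstable.*

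*(b) If $k>1$ and $g<1$ is close enough to one, there are exponentially many fixed points.*

*(c) For every $g>0$ and $\theta\in(0,1)$, and all large $k$, there are at least $(2-\theta)^N$ stable fixed points.*

Part (b) confirms that Hebbian learning produces zero-speed states below unit gain, as predicted in [8]. The value $k=1$ agrees with [6]. Part (c) establishes, for large $k$, the multistability that both works invoke to explain their simulations.

## IV. CONCLUDING REMARKS

The zero-speed partition function, written in field variables, yields exact information about the fixed points of a single large network. It shows that feedback and homeostasis both move the boundary of the fixed-point phase. Feedback can make the onset of activity discontinuous, and slow homeostasis makes the instability oscillatory.

Our results concern fixed points. We have not shown that nonconvergent trajectories are chaotic, and we have not excluded other attractors coexisting with a stable fixed point. The typical total number of fixed points and a complete list of the stable ones for $k>1$ remain open.

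## Appendix A: The planted network

Throughout, $C$ and $\alpha$ are positive constants independent of $N$. We evaluate (3) coordinatewise and regard $\chi_z$ as a diagonal matrix.

### 1. Linearization

At a nonzero fixed point, consider a perturbation $(\Delta x,\Delta L)\propto e^{zt}$ with $\operatorname{Re}z\ge0$, and put $\zeta=(1-y^2)\Delta x$. Then

$$
\Delta L=\frac{k\zeta y^\top+(ky+u)\zeta^\top}{N(1+\tau z)}.
$$

Write $W=WP+\xi\hat y^\top/N$, where $P=I-\hat y\hat y^\top/N$. Eliminating $\Delta L$ shows that $z$ is an eigenvalue exactly when it is a zero of

$$
d(z)=\det(T_z-g\chi_zWP),\qquad T_z=I-\chi_zb_zy^\top/N. \tag{A1}
$$

Given $y$ and $u$, define $\xi$ by (2). Conditioning on $y$ being a fixed point prescribes $W\hat y$ and does not change the law of $WP$. We may therefore compute the conditional law of $d$ with an unconditioned $W$.

Let $\Theta_N(z)=\det T_z=1-\langle y,\chi_zb_z\rangle$. When this is nonzero,

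$$
d(z)=\Theta_N(z)\det(I-WB_z),\qquad B_z=gPT_z^{-1}\chi_z, \tag{A2}
$$

and $B_z-g\chi_z$ has rank at most two.

Distinct minors of $W$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!/N^j$. For deterministic $B$, the Cauchy–Binet formula therefore gives (compare [4, Theorem 6])

$$
\begin{aligned}
\mathbb E\det(I-WB)&=1,\\
\mathbb E|\det(I-WB)|^2&=\sum_j\frac{j!}{N^j}e_j(B^*B)=N\int_0^\infty e^{-Nt}\det(I+tB^*B)\,dt .
\end{aligned} \tag{A3}
$$

Here $e_j$ is the $j$th elementary symmetric function of the eigenvalues. The sum is at most $\sum_j(N^{-1}\operatorname{tr}B^*B)^j$.

We also use that, for $j\ge1$, uniformly over bounded diagonal $\chi$ and deterministic $a,a'$ of bounded norm,

$$
\langle a,(\chi W)^ja'\rangle\to0,\qquad N^{-1}\operatorname{tr}(\chi W)^j\to0\quad\text{in probability}. \tag{A4}
$$

Indeed, a walk of length $j$ that uses every directed edge an even number of times is closed and visits at most $j/2$ vertices. So $\mathbb E(\chi W)^j$ is diagonal with entries $O(1/N)$. The variances are $O(1/N)$ by the Gaussian Poincaré inequality.

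The next lemma is a version of the self-averaging estimate in [4] with complex shifts and an exponentially small error. Like that estimate, it uses distances between columns, following Tao and Vu [15].

**Lemma 1.** *For each $\theta>0$ there is $\alpha>0$ such that, for large $N$ and every deterministic complex matrix $M$, the matrix $X=M-gWP$ satisfies*

$$
\mathbb P\big(|\det X|^2<e^{-\theta N}\,\mathbb E|\det X|^2\big)\le e^{-\alpha N}.
$$

*In particular, this bound applies to $d(z)$.*

*Proof.* Use a real orthonormal basis whose first vector is parallel to $\hat y$. The first column of $X$ is deterministic, and we may assume it is nonzero. The other columns are independent real Gaussian vectors with covariance $g^2I/N$, plus complex constants.

For $\eta>0$ let $R=\det(X^*X+\eta^2P)\ge|\det X|^2$. Up to a deterministic factor, $R=\prod_j(s_j^2+\eta^2)$, where the $s_j$ are the singular values of the last $N-1$ columns projected off the first. Thus $\ln R$ is a $(g/\eta)$-Lipschitz function of standard Gaussians. By Gaussian concentration, $R\ge e^{-\theta N/2}\,\mathbb ER$ outside probability $e^{-\alpha N^2}$.

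Expanding in principal minors gives

$$
\frac R{|\det X|^2}=\sum_{J\subset\{2,\dots,N\}}\eta^{2|J|}\prod_{l=1}^{|J|}d_{J,l}^{-2}.
$$

Here the columns in $J$ are placed last, and $d_{J,l}$ is the Euclidean distance from the $l$th last column to the span of its predecessors.

If $\Pi$ is a complex orthogonal projection of rank $l$, then $0\le\operatorname{Re}\Pi\le I$, and $\operatorname{Re}\Pi$ has trace $l$ and rank at most $2l$. So at least $l/2$ of its eigenvalues are at least $1/4$. Given the preceding columns, $d_{J,l}^2$ therefore stochastically dominates $g^2/(4N)$ times a chi-square variable with $\lceil l/2\rceil$ degrees of freedom. The conditional mean of $d_{J,l}^{-1/2}$ is thus at most $C(N/l)^{1/4}$. By subadditivity of the fourth root,

$$
\mathbb E\Big(\frac R{|\det X|^2}\Big)^{1/4}\le\sum_j\Big(\frac{N^j}{j!}\Big)^{5/4}(C\sqrt\eta)^j\le e^{C\eta^{2/5}N}.
$$

Choose $\eta$ small and apply Markov's inequality. ∎

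### 2. Field coordinates

Fix a nondegenerate mean-field solution $q_*$. Given $u$, let $\Omega$ be the open set of $\xi$ for which the empirical law of $(\xi_i,u_i)$ is within $\epsilon$ of $\nu$. By Gaussian concentration, a standard Gaussian $\xi$ lies in $\Omega$ outside probability $e^{-\alpha N}$.

On a fixed neighborhood of $q_*$, the function $q\mapsto\|Y_q\|^2$ is $C^1$-close to $F$, uniformly on $\Omega$, when $\epsilon$ is small. So $\|Y_q\|^2=q$ has a unique root $q(\xi)$ there. This root is smooth in $\xi$, and $y(\xi)=Y_{q(\xi)}$ satisfies

$$
|q(\xi)-q_*|+\|y(\xi)-Y_{q_*}\|\le C\,\big|\|Y_{q_*}\|^2-q_*\big|\le C\epsilon. \tag{A5}
$$

Hence $\mathcal N_\epsilon$ is the number of zeros of $G$ in $\Omega$, and (6) is understood as a sum over these zeros.

Differentiation gives $T_0\,dy=g\sqrt q\,\chi_0\,d\xi$. Therefore $G'=I-WB_0$ and $D=d(0)/\Theta_N(0)$. On $\Omega$, $|\Theta_N(0)|\ge\alpha$ and $\|B_0\|\le C$, and the second derivatives of $\hat y$ are at most $N^C$. These bounds remain valid with $2\epsilon$ in place of $\epsilon$.

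Define the *planted law* $\mathbb P_*$ as follows. Draw $u$ and a standard Gaussian $\xi$, discard the outcome if $\xi\notin\Omega$, and draw $W$ conditioned on $W\hat y(\xi)=\xi$. Under this law $\|W\|^2\le\|WP\|^2+\|\xi\|^2\le9$ w.h.p. Also $D\ne0$ almost surely, since $D$ is a nonzero polynomial in $WP$.

The Kac–Rice formula [16] states that the mean of $\sum_{G=0}\psi$ is the integral over $\xi$ of $\mathbb E[\,|D|\psi\mid G(\xi)=0]$ times the density of $G(\xi)$ at zero. Here it holds for every measurable $\psi(\xi,W,u)\ge0$, because it is the coarea formula on the manifold $\{(\xi,W):G=0\}$. By Sard's theorem the zeros are almost surely nondegenerate. Thus

$$
\mathbb E\sum_{G(\xi)=0}\frac{\psi}{|D|}=\mathbb E_*\psi. \tag{A6}
$$

### 3. Spectrum

**Lemma 2.** *Suppose $\Gamma_\tau<1$. Under $\mathbb P_*$, the planted fixed point is w.h.p. stable if $\Theta$ has no zero in $\operatorname{Re}z\ge0$. It is w.h.p. unstable if $\Theta$ has a zero in $\operatorname{Re}z>0$.*

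*Proof.* W.h.p., on a half-plane $\operatorname{Re}z>-\alpha$, the matrix $\chi_z$ is analytic, $\|\chi_z\|\le C/(1+|z|)$, and $g^2\langle|\chi_z|^2\rangle\le1-\alpha$. Also $\Theta_N\to\Theta$ there. Condition on $(\xi,u)$, and take $W$ unconditioned in (A1).

We first bound $R_z=(I-g\chi_zW)^{-1}$. We use the following case of [17, Theorem 2.1]. Let a Hermitian matrix of size $O(N)$ be a deterministic matrix plus Gaussian entries of variance $O(1/N)$ that are independent up to symmetry. Then w.h.p. its spectrum lies within $o(1)$ of the spectrum of the model in which the underlying real Gaussians are replaced by free semicircular variables. We apply this to the Hermitian dilation of $I-g\chi_zW$.

The free version of $W$ is $S_++S_-$, where $S_+=N^{-1/2}(\ell_{ij})$ and $S_-=N^{-1/2}(\ell_{ij}^*)$, and the $\ell_{ij}$ are isometries with orthogonal ranges. For diagonal $\chi$, direct multiplication gives

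$$
\|\chi S_+\|^2=\|S_-\chi\|^2=\langle|\chi|^2\rangle,\qquad S_-\chi S_+=\chi/N.
$$

Hence $I-g\chi_z(S_++S_-)=(I-g\chi_zS_-)(I-g\chi_zS_+)+O(1/N)$, and both factors have bounded inverses. A finite net in $z$, with the Neumann series for large $|z|$, now shows that $\sup_z\|R_z\|\le C$ w.h.p.

The formula for a rank-one update gives

$$
d(z)\det R_z=1-\langle y,R_z\chi_zb_z\rangle+q^{-1}\langle y,(R_z-I)y\rangle .
$$

By (A4), the right side tends to $\Theta(z)$ for large $|z|$. It is analytic and bounded, so by Vitali's theorem it converges locally uniformly on the half-plane, in probability. There are no zeros at large $|z|$. Hurwitz's theorem completes the proof. ∎

## Appendix B: Replica integrals

### 1. The overlap map

Let

$$
K(c)=q_*^{-1}\,\mathbb E\big[Y_{q_*}(\xi,u)Y_{q_*}(\xi',u)\big],
$$

where $\xi,\xi'$ are standard Gaussians with correlation $c$. The Hermite expansion gives $K(c)=\sum_jK_jc^j$ with $K_j\ge0$, $K(1)=1$ and $K'(1)=\Gamma$. The function $K$ is not affine, since $Y$ is bounded and nonconstant in $\xi$. There are two cases.

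- If $u\equiv0$, then $K$ is odd. Hence $\Gamma>1$, and the only fixed point of $K$ in $(-1,1)$ is $c_1=0$.
- Otherwise $K_0>0$, so $K(c)>c$ on $[-1,0]$. By convexity on $[0,1]$, $K$ has no fixed point in $(-1,1)$ if $\Gamma<1$, and exactly one, $c_1$, if $\Gamma>1$.

Whenever $c_1$ exists, $K'(c_1)<1$. Similarly, for $0\le t<1$, the equation $c=tK(c)$ has a unique root $c_t\in[-1,1]$, and $tK'(c_t)<1$. Put

$$
A(t)=\frac1{1-tK'(c_t)}.
$$

If $\Gamma>1$, then $A$ is smooth and nondecreasing on $[0,1]$.

### 2. Replicas with correlated couplings

For an $n\times n$ correlation matrix $c$, let $\gamma_c$ be the density of $n$ standard Gaussian vectors $\xi^1,\dots,\xi^n$ that are independent across sites and have correlation $c$ at each site. Let $\mathbb P_c$ be their law together with that of $u$.

**Lemma 3.** *Let $(t_{ab})$ be a positive definite correlation matrix with off-diagonal entries in $[0,1)$, and put $\hat c_{ab}=t_{ab}\langle\hat y(\xi^a),\hat y(\xi^b)\rangle$. Then*

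$$
\mathbb E_u\int_{\Omega^n}\gamma_{\hat c}(\xi^1,\dots,\xi^n)\,d\xi^1\cdots d\xi^n\longrightarrow\prod_{a<b}A(t_{ab}). \tag{B1}
$$

*For $n=2$ and $t_{12}=1$, restrict the integral to $|\hat c_{12}|\le1-\eta$, with $\eta>0$ small. Then it tends to $A(1)$ if $\Gamma>1$, and it is at most $e^{-\alpha N}$ if $\Gamma<1$.*

*Proof.* In all cases $\hat c$ stays in a compact set of positive definite matrices. Up to a constant,

$$
\ln\gamma_c=-\frac N2\Big[\ln\det c+\sum_{a,b}(c^{-1})_{ab}\langle\xi^a,\xi^b\rangle\Big].
$$

Its Hessian in the $p=\binom n2$ off-diagonal entries of $c$ is $O(N)$ near this set, uniformly on $\Omega^n$. Taylor's formula and Jensen's inequality give

$$
\gamma_{\hat c}\le CN^{p/2}\int_{|c-\hat c|\le N^{-1/2}}\gamma_c\,dc. \tag{B2}
$$

Under $\mathbb P_c$, Eq. (A5) bounds $|\hat c_{ab}-t_{ab}K(c_{ab})|$ by a constant times the deviations of $\langle Y^a,Y^b\rangle$, $\|Y^a\|^2$ and $\|Y^b\|^2$ from their means. Here $Y^a=Y_{q_*}(\xi^a,u)$. By Hoeffding's inequality,

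$$
\mathbb P_c\big(\Omega^n,\ |\hat c-c|\le N^{-1/2}\big)\le C\exp\Big(-\alpha N\sum_{a<b}\big(c_{ab}-t_{ab}K(c_{ab})\big)^2\Big). \tag{B3}
$$

This proves the last assertion. In the other cases, let $c^*_{ab}=c_{t_{ab}}$. This matrix is positive definite: for $t_{ab}<1$ it is the limit of the iteration $c_{ab}\mapsto t_{ab}K(c_{ab})$ from the identity, and Schur's product theorem applies. The sum in (B3) is at least $\alpha|c-c^*|^2$. So the region $|\hat c-c^*|>R/\sqrt N$ contributes at most $Ce^{-\alpha R^2}$ to the integral.

For the remaining region, work under $\mathbb P_{c^*}$ and put

$$
X=\sqrt N(\hat c-c^*),\qquad V=N^{-1/2}\nabla_c\ln\gamma_c\big|_{c^*}.
$$

Linearizing the equation for $q(\xi^a)$ shows that $X$ is, up to $o(1)$ in probability, linear in the normalized empirical means above. Thus $(X,V)$ has a centered Gaussian limit.

The covariance of $V$ is the Fisher information $\mathcal I>0$. The covariance of a statistic with the score is the derivative of its mean, and the mean of $(Y^a)^2$ does not depend on $c$. Therefore

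$$
\operatorname{Cov}(X,V)=\Lambda:=\operatorname{diag}\big(t_{ab}K'(c^*_{ab})\big).
$$

On $|X|\le R$ we have $\gamma_{\hat c}/\gamma_{c^*}=\exp(X^\top V-\frac12X^\top\mathcal IX+o(1))$ in probability. This ratio is at most $C_Re^{R|V|}$, so it is uniformly integrable. Letting $N\to\infty$ and then $R\to\infty$, the integral tends to $\mathbb E\exp(X^\top V-\frac12X^\top\mathcal IX)$ for the limiting Gaussian pair.

Write $v=\mathcal I^{-1}V$ and $X=\Lambda v+X_0$, with $X_0$ independent of $v$. The density of $v$, multiplied by the exponential, equals the same density evaluated at $v-X=(I-\Lambda)v-X_0$. Its integral over $v$ is $1/\det(I-\Lambda)$. ∎

### 3. Pairs of fixed points in one network

Call a zero of $G$ *regular* if $\|W\|\le3$ and $|D|\ge e^{-N}$. For two zeros put $\rho=\langle\hat y,\hat y'\rangle$. Let $\Sigma$ be the sum of $1/|DD'|$ over ordered pairs of regular zeros with $\rho\neq\pm1$.

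**Lemma 4.** *Let $\epsilon$ be small. If $\Gamma>1$, then $\limsup\mathbb E\Sigma\le A(1)$. If $\Gamma<1$, then $\mathbb E\Sigma\le e^{-\alpha N}$. A regular pair with $\rho=\pm1$ has $\xi'=\pm\xi$, and the minus sign occurs only if $u\equiv0$.*

*Proof.* Since $\xi\mp\xi'=W(\hat y\mp\hat y')$, a regular pair satisfies

$$
\|\xi\mp\xi'\|^2\le18(1\mp\rho). \tag{B4}
$$

At a regular zero, $\|G'\|\le C$, so the least singular value of $G'$ is at least $e^{-CN}$. By the bound on second derivatives, there is no other zero within distance $e^{-CN}$. So distinct regular zeros have $1-\rho\ge e^{-CN}$.

Consider pairs with $\rho\le-1+\eta$. If $u\not\equiv0$, then (A5) and (B4) give $\rho=K(-1)+O(\epsilon+\sqrt\eta)$. This is impossible for small $\epsilon$ and $\eta$, because $K(-1)>-1$. If $u\equiv0$, the symmetry $\xi'\mapsto-\xi'$ maps such pairs to pairs with $\rho\ge1-\eta$.

By the Kac–Rice formula for pairs, $\mathbb E\Sigma$ is at most $\mathbb E_u\int\gamma_\rho$ over the pairs that meet these constraints. In view of Lemma 3, it remains to show that the region $e^{-CN}\le1-\rho\le\eta$ contributes at most $e^{-\alpha N}$. We have

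$$
\ln\gamma_c=-\frac N2\Big[\ln(1-c^2)+\frac{\|\xi-\xi'\|^2}{2(1-c)}+\frac{\|\xi+\xi'\|^2}{2(1+c)}\Big]+\text{const}.
$$

By (B4), this changes by $O(1)$ when $\ln(1-c)$ moves a distance at most $1/N$ from $\ln(1-\rho)$. Averaging over this window bounds the contribution by

$$
CN^2\sup_{0<1-c\le2\eta}\mathbb P_c\Big(\Omega^2,\ \Big|\ln\frac{1-\rho}{1-c}\Big|\le\frac1N\Big). \tag{B5}
$$

Put $h=\sqrt{2(1-c)}$. Under $\mathbb P_c$, the vector $\Delta=(\xi'-\xi)/h$ is standard Gaussian. For $j=1,2$ let

$$
w_q^{(j)}=\big[Y_q(\xi',u)^j-Y_q(\xi,u)^j\big]/h.
$$

For $|q-q_*|\le C\epsilon$ we have, coordinatewise,

$$
|w_q^{(j)}|\le C|\Delta|,\qquad |w_q^{(j)}-w_{q_*}^{(j)}|\le C|\Delta|\min\{1,\epsilon(1+|\xi|+|\xi'|+|u|)\}.
$$

Moreover $\mathbb Ew^{(2)}_{q_*}=0$, and $\mathbb E(w_{q_*}^{(1)})^2=q_*(1-K(c))/(1-c)\to q_*\Gamma$ as $c\to1$. By Bernstein's inequality, outside probability $e^{-\alpha N}$ uniformly in $c$, all such $q$ satisfy

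$$
\langle w_q^{(2)}\rangle=o(1),\qquad\|w_q^{(1)}\|^2=q_*\Gamma+o(1),
$$

where $o(1)$ is small with $\epsilon+\eta$.

Take $q=q(\xi)$. The first estimate gives $\|Y_q(\xi',u)\|^2-q=o(h)$, and hence $q(\xi')-q(\xi)=o(h)$. The second then gives

$$
\frac{1-\rho}{1-c}=\frac{\|\hat y'-\hat y\|^2}{h^2}=\Gamma+o(1).
$$

Since $\Gamma\ne1$, (B5) is exponentially small. ∎

## Appendix C: Proofs of Theorems 1 and 3

### 1. The case $\Gamma<1$

By (A3), $\mathbb E_*D^2\le C$. By (A6) and the Cauchy–Schwarz inequality, for any property $\mathcal E$,

$$
\mathbb E\,\#\{\text{zeros with property }\mathcal E\}=\mathbb E_*[\,|D|;\mathcal E]\le C\,\mathbb P_*(\mathcal E)^{1/2}. \tag{C1}
$$

Let $\mathcal N'$ count the regular zeros with $|D|\le N$. Then $\mathbb E(\mathcal N_\epsilon-\mathcal N')\to0$. By (A3), $\mathbb E\mathcal N_\epsilon\ge\mathbb E_*D\to1$. By Lemma 4, $\mathbb E\mathcal N'(\mathcal N'-1)\le N^2e^{-\alpha N}$. Therefore

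$$
\mathbb P(\mathcal N'=1)\ge\mathbb E\mathcal N'-\mathbb E\mathcal N'(\mathcal N'-1)\ge1-o(1).
$$

This proves Theorem 1(a). By (C1), Lemma 2 also applies to this unique fixed point.

### 2. The case $\Gamma>1$

Fix $\theta\in(0,\Phi)$. Apply Laplace's method to (A3). The finite-rank part of $B_0$ changes the integrand by a factor at most $(1+Ct)^4$ in either direction. Uniformly on $\Omega$, we obtain

$$
\Big|\frac1{2N}\ln\mathbb E_*[D^2\mid\xi,u]-\Phi\Big|\le\frac\theta4
$$

for small $\epsilon$ and large $N$. The upper bound on $\mathcal N_\epsilon$ follows from (A6) and Markov's inequality.

Let $Z'$ be the part of (6) coming from zeros with $\|W\|\le3$ and $|D|\ge e^{N(\Phi-\theta/2)}$. Then $\mathcal N_\epsilon\ge Z'e^{N(\Phi-\theta/2)}$, so it suffices to prove

$$
\lim_{a\downarrow0}\limsup_{N\to\infty}\mathbb P(Z'<a)=0. \tag{C2}
$$

Lemma 1 and (A6) give $\mathbb E(Z-Z')\to0$. Pairs with $\rho=\pm1$ contribute at most $2e^{-N(\Phi-\theta/2)}$ to $\mathbb EZ'^2$. So Lemma 4 gives $\limsup\mathbb EZ'^2\le A(1)$.

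Realize $W$ as the time-one value of a matrix Brownian motion $W_t$. Let $\mathcal F_t$ be generated by $u$ and the motion up to time $t$. Applying Kac–Rice conditionally gives, for $t<1$,

$$
M_t:=\mathbb E[Z\mid\mathcal F_t]=\int_\Omega\frac{e^{-N\|\xi-W_t\hat y(\xi)\|^2/(2(1-t))}}{(2\pi(1-t))^{N/2}}\,d\xi .
$$

In particular, $M_0\to1$ in probability.

Take copies $W^a$ of the motion that coincide until times $t_{ab}<1$ and then continue independently. By the last formula, $\mathbb E\prod_aZ(W_1^a)$ is exactly the integral (B1). Let $s<t<1$, $\lambda=A(t)/A(s)$ and $U=\mathbb E[M_t^2\mid\mathcal F_s]$. Four replicas give

$$
\mathbb E\big[M_t^jM_s^{4-j}\big]\to A(s)^6\lambda^{j(j-1)/2}\quad(0\le j\le4),\qquad\mathbb EU^2\to A(s)^6\lambda^2.
$$

Consequently

$$
\begin{aligned}
&\mathbb E(U-\lambda M_s^2)^2\to0,\\
&\mathbb E(M_t-M_s)^4\to A(s)^6(\lambda^6-4\lambda^3+6\lambda-3)\le C(t-s)^2 .
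\end{aligned} \tag{C3}
$$

Next, $M_t-\mathbb E[Z'\mid\mathcal F_t]$ lies between $0$ and $M_t$ and tends to zero in $L^1$. Since $\mathbb EM_t^4$ is bounded, it also tends to zero in $L^2$. With $\mathbb EM_t^2\to A(t)$, this gives

$$
\limsup\mathbb E(Z'-M_t)^2\le A(1)-A(t)\le C(1-t). \tag{C4}
$$

Fix $a<1/4$ and an integer $m\ge2$. Let $J$ be the first $j\le m-1$ with $M_{j/m}<2a$, and let $J=m-1$ if there is none. The variables

$$
r_j=\Big(\frac{M_{(j+1)/m}}{M_{j/m}}-1\Big)\mathbf 1_{j<J}
$$

are martingale differences. By the first line of (C3), $\limsup\mathbb E\sum_jr_j^2\le C$, with $C$ independent of $a$ and $m$. By the second line, all $|r_j|\le1/2$ outside probability $C/(ma^4)+o(1)$. On that event,

$$
\ln(M_{J/m}/M_0)\ge\sum_j(r_j-r_j^2).
$$

Markov's inequality and (C4), with $t=1-1/m$, now yield

$$
\limsup\mathbb P(Z'<a)\le\frac C{\ln(1/(4a))}+\frac C{ma^4}.
$$

Let $m\to\infty$ and then $a\to0$. This proves (C2) and Theorem 1(b). ∎

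### 3. Bistable neurons

Under (5), for $q$ near $q_*$ and on a neighborhood of $\{\sigma\xi\ge-\xi_0\}$, the selected root is smooth. It satisfies $\sigma Y\ge\alpha$ and $kq(1-Y^2)\le1-\alpha$. These inequalities give the same bounds on $Y$ and $\chi_z$ as in the monostable case.

For each $\sigma\in\{\pm1\}^N$, define $\Omega_\sigma$ as before, now requiring $\sigma_i\xi_i>-\xi_0$ and including $\sigma_i$ in the empirical law. Define $G_\sigma$ as before. Let $\pi(\sigma\mid\xi)$ be the product of the single-site label probabilities, and set

$$
Z=\sum_\sigma\ \sum_{G_\sigma(\xi)=0}\frac{\pi(\sigma\mid\xi)}{|D|}.
$$

In $\mathbb P_*$ and $\mathbb P_c$, draw the labels from $\pi$, independently in each replica. Then (A6) and Lemmas 2 and 3 hold with these weights and the same proofs, because $\pi$ does not depend on $W$ or $c$.

The map $K$ is now the overlap map of the odd function $\mathbb E[Y\mid\xi]$, and $K(1)<1$. Hence $|K(c)|\le K(1)|c|$ and $c_t=0$. The limits in Lemma 3, including the one for $t_{12}=1$, are given by $A(t)=1/(1-tK'(0))$.

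The bound $\limsup\mathbb E\Sigma\le A(1)$ also holds. Zeros with equal labels are separated as in Lemma 4, and zeros with different labels have $\|\hat y-\hat y'\|\ge\alpha/\sqrt N$. The probability in (B5) is exponentially small by Hoeffding's inequality, since $K(1)<1$.

Assume $\theta<S$. Let $Z'$ keep the stable fixed points with $\|W\|\le3$, $|D|\ge e^{-\theta N/4}$ and $\pi\le e^{-N(S-\theta/4)}$. These properties hold w.h.p. under $\mathbb P_*$, by Lemmas 1 and 2, Eq. (A3) and the law of large numbers. Every term of $Z'$ is at most $e^{-N(S-\theta/2)}$. The proof of (C2) therefore applies, and Theorem 3 follows. ∎

## Appendix D: Proof of Theorem 2

### 1. Preliminary bounds

W.h.p. $\|W\|\le3$ and $\|u\|\le C$. We also use the bound $\mathbb P(\|(I-gW)^{-1}\|\ge s)\le CN/s$ of [18], with $s=N^2$.

On these events every fixed point has $\|x\|\le C$, so $q\le\bar q$ for a constant $\bar q<1$. If $0<q<N^{-5}$, then (2) gives

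$$
\|(I-gW)y\|\le C(Nq^{3/2}+q)<N^{-2}\sqrt q,
$$

which is impossible. We may thus restrict to $N^{-5}\le q\le\bar q$ and $\|\xi\|\le3$.

Since $k\le1$, on this range $\|\chi_z\|\le C/(1+|z|)$ and $\|b_z\|\,\|y\|\le C$ for $\operatorname{Re}z\ge0$. Define

$$
\Psi(y)=\mathbb E\big[\,|d(0)|;\ \|WP\|\le3,\ d\text{ has no zero in }\operatorname{Re}z>0\,\big].
$$

**Lemma 5.** *Uniformly on this range, $\Psi(y)\le e^{o(N)}$. If $g^2\langle|\chi_z|^2\rangle\ge1+\eta$ for some $z$ with $\operatorname{Re}z\ge0$, then $\Psi(y)\le e^{-\alpha(\eta)N}$.*

*Proof.* Put $h(z)=N^{-1}\ln|d(z)|$. On the convex set $\{\|WP\|\le3\}$ we have $h\le C$.

Fix a disc far enough to the right that the matrix in (A1) is within $1/2$ of the identity. For $z$ in this disc, the logarithmic series and (A4) give $h(z)\to0$ in probability. Also $Nh(z)$ is a $C$-Lipschitz function of standard Gaussians on the convex set. So, for each $\theta'>0$, the event $\{\|WP\|\le3,\ |h(z)|>\theta'\}$ has probability at most $e^{-\alpha N^2}$. Such events contribute negligibly to $\Psi$, because $|d(0)|\le C^N$.

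If $d$ has no zero in the open half-plane, then $h$ is harmonic there. Fix a compact subset $\mathcal K$ of the open half-plane and $\theta>0$. By Harnack's compactness theorem and unique continuation, there are $\theta'>0$ and finitely many points of the disc such that $|h|\le\theta'$ at these points forces

$$
|h|\le\theta\quad\text{on }\mathcal K. \tag{D1}
$$

We may therefore assume (D1).

The function $(1+\tau z)^Nd(z)/\det\chi_z$ is a polynomial whose roots lie in $\operatorname{Re}z\le0$. Its modulus at $0$ is thus at most its modulus at $z=\theta$. Taking $\theta\in\mathcal K$, we get $|d(0)|\le e^{C\theta N}$. This proves the first claim.

Under the second hypothesis, $g^2\langle|\chi_z|^2\rangle\ge1+\eta/2$ on a disc of radius $\alpha(\eta)$ inside a fixed compact subset of the open half-plane. Include this subset in $\mathcal K$.

The functions $\Theta_N$ are uniformly bounded and tend uniformly to one at infinity. By Montel's theorem, the disc contains a point $z$, not depending on $W$, with $|\Theta_N(z)|\ge\alpha(\eta)$. At this point, (A2) and (A3) give $\mathbb E|d(z)|^2\ge e^{\alpha'N}$, with $\alpha'>0$ depending only on $\eta$ and the model parameters.

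By Lemma 1, $h(z)\ge\alpha'/4$ outside probability $e^{-\alpha''N}$. For $\theta<\alpha'/4$ this contradicts (D1). Hence $\Psi\le e^{(C\theta-\alpha'')N}+e^{-\alpha N^2}$, and we take $\theta$ small. ∎

### 2. Excluding other stable fixed points

Given $u$, let $p_s(y)$ be the density of $Y_s(\xi,u)$ for a standard Gaussian vector $\xi$:

$$
p_s(y)=(2\pi g^2s)^{-N/2}\exp\Big(-\frac{N\|\operatorname{artanh}y-s(ky+u)\|^2}{2g^2s}\Big)\prod_i\Big(\frac1{1-y_i^2}-ks\Big).
$$

Apply Kac–Rice to (2) in the variable $y$. The absolute Jacobian is $|d(0)|/\det\chi_0$. On $\{\|W\|\le3\}$, the mean number of fixed points in a subset $\mathcal B$ of our range that are not unstable is therefore at most $\int_{\mathcal B}p_{\|y\|^2}(y)\Psi(y)\,dy$.

On this range, $|\partial\ln p_s(y)/\partial\ln s|\le CN$ whenever $|\ln(s/\|y\|^2)|\le1/N$. Averaging over this window, and then over $u$, bounds the mean number by

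$$
CN\ln N\ \sup_s\ \mathbb E\Big[\Psi(Y_s);\ Y_s\in\mathcal B,\ \big|\ln(\|Y_s\|^2/s)\big|\le1/N\Big]. \tag{D2}
$$

On the event in (D2), the field defined by (2) differs in norm by $O(1/N)$ from the Gaussian vector that generates $Y_s$.

Let $\mathcal C$ be the set of mean-field solutions with $\Gamma_\tau\le1$. Since $F(s)/s\to g^2\neq1$ as $s\to0$, and $F(s)<s$ near one, this set is compact. No solution is marginal, so its points are nondegenerate and have $\Gamma\le\Gamma_\tau<1$. In particular, $\mathcal C$ is finite.

Let $\mathcal B$ consist of the points that realize no member of $\mathcal C$. There are two ways to lie in $\mathcal B$.

First, the empirical law of $(\xi_i,u_i)$ may be at distance at least $\epsilon$ from $\nu$. This has exponentially small probability, and $\Psi\le e^{o(N)}$.

Second, $s$ may be at distance at least $\sqrt\epsilon/2$ from $\mathcal C$. By compactness there is $\eta>0$ such that every such $s$ satisfies

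$$
|F(s)/s-1|\ge2\eta\qquad\text{or}\qquad\Gamma_\tau(s)\ge1+2\eta.
$$

In the former case, the event in (D2) is exponentially unlikely by Bernstein's inequality, since $Y_s^2/s\le C(\xi^2+u^2)$. In the latter case, the second hypothesis of Lemma 5 holds outside exponentially small probability, by Hoeffding's inequality.

Thus (D2) tends to zero. W.h.p., every nonzero fixed point that is not unstable realizes a member of $\mathcal C$. By Appendix C 1, each member is realized by exactly one fixed point, whose stability is given by Lemma 2. ∎

## Appendix E: Details of the phase diagrams

The variable $Y_q/\sqrt q$ is smooth in $\sqrt q$, with derivatives of polynomial growth in $(\xi,u)$, and its second moment is even in $\sqrt q$. Thus $F(q)/q$ is smooth up to $q=0$. Expanding (2) gives

$$
F(q)/q=g^2+\big(2kg^2-2g^4+\mathbb Eu^2\big)q+O(q^2). \tag{E1}
$$

### 1. Feedback learning

Here $F(q)=Q(g^2q+\delta^2q^2)$. With $V=Q^{-1}$, the mean-field equation is

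$$
g^2=H(q):=V(q)/q-\delta^2q .
$$

We first show that $H$ is strictly convex. The Fourier transform of $\operatorname{sech}^2$ gives $1-Q(v)=m_0$, where

$$
m_p=\int_0^\infty\omega^pf(\omega)\,d\omega,\qquad f(\omega)=\frac{\omega\,e^{-v\omega^2/2}}{\sinh(\pi\omega/2)}.
$$

The function $f$ is log-concave, and for such functions $m_p/p!$ is log-concave in $p$ [19]. Hence $m_2m_6\le\frac52m_4^2$. Since $Q'=m_2/2$, $Q''=-m_4/4$ and $Q'''=m_6/8$, we get

$$
V'''=\frac{3Q''^2-Q'Q'''}{Q'^5}>0.
$$

So $V(q)/q=\int_0^1V'(sq)\,ds$ is strictly convex, and so is $H$.

Moreover $H(0)=1$, $H'(0)=2-\delta^2$ and $H(1^-)=\infty$. For $g>1$ there is thus exactly one solution, and $H'>0$ there. It tends to zero as $g\downarrow1$ exactly when $\delta^2\le2$. For $g<1$ there is no solution if $\delta^2\le2$. If $\delta^2>2$ and $\min H<g^2<1$, there are two solutions, with opposite signs of $H'$.

Gaussian integration by parts gives, with $v=V(q)$,

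$$
\Theta(z)=1-\frac{Q'(v)}{1+z}\Big[g^2+\delta^2q\Big(1+\frac1{1+\tau z}\Big)\Big],\qquad\Theta(0)=qQ'(v)H'(q).
$$

If $H'>0$, then $|1-\Theta(z)|\le1-\Theta(0)<1$ on $\operatorname{Re}z\ge0$. If $H'<0$, then $\Theta$ has a positive real zero.

Finally, $\Gamma_\tau=\Gamma=g^2\,\mathbb E\operatorname{sech}^4(\sqrt v\,\xi)$, which is below one for $g<1$. For $g>1$, it is below one exactly when $v>v_g$. This means $H(Q(v_g))<g^2$, that is, $\delta>\delta_c(g)$. The reverse inequality gives $\Gamma>1$.

The strict Gaussian Poincaré inequality shows that $\delta_c^2>0$. Its asymptotics follow from

$$
Q(v)=v-2v^2+\tfrac{17}3v^3+O(v^4),\qquad\mathbb E\operatorname{sech}^4(\sqrt v\,\xi)=1-2v+7v^2+O(v^3).
$$

Theorems 1 and 2 now give Corollary 1. ∎

### 2. Homeostatic learning

Equation (2) gives $|Y|\le|g\sqrt q\,\xi+q\kappa r|/(1+\kappa q)$. Hence every mean-field solution satisfies $(2\kappa-\kappa^2r^2)q\le g^2-1$.

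Put $a=2+2\kappa-\kappa^2r^2$. By (E1), for $g$ slightly above one there is exactly one solution, and it satisfies

$$
g^2=1+aq+o(q),\qquad F'(q)=1-aq+o(q).
$$

All error terms below are uniform in $\tau\ge0$ and $\operatorname{Re}z\ge0$. Let $p=1/(1+\tau z)$, so that $|p|\le1$ and $\operatorname{Re}p\ge0$. Then

$$
(1+z)\chi_z=1-Y^2-\frac{\kappa qp}{1+z}+O(q^2+qY^2). \tag{E2}
$$

We have $b_z=b_0+(p-1)\kappa(r-Y)$, together with

$$
\mathbb E[Y\chi_0b_0]=F'(q),\qquad\mathbb E[Yb_0]=1+o(1),\qquad\mathbb E[\kappa(r-Y)Y]=(\kappa^2r^2-\kappa)q+o(q).
$$

Inserting these in (4) yields

$$
(1+z)\Theta(z)=z+q\Big[2+p\Big(\frac\kappa{1+z}+\kappa-\kappa^2r^2\Big)\Big]+o(q).
$$

A zero would require $z=O(q)$. But then the real part of the right side is at least $2q-o(q)$, because $2\kappa>\kappa^2r^2$. So $\Theta$ has no zero in $\operatorname{Re}z\ge0$.

For $z=i\omega$, Eq. (E2) gives

$$
(1+\omega^2)\,g^2\,\mathbb E|\chi_{i\omega}|^2=1-\kappa^2r^2q+2\kappa q\Big(1-\operatorname{Re}\frac p{1+i\omega}\Big)+o(q).
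$$

In particular $\Gamma=1-\kappa^2r^2q+o(q)<1$, which settles the case $\tau=0$. The maximum over $\omega$ is attained where $\omega^2=O(q)$. Setting $w=\omega^2\tau^2$, we find

$$
\begin{aligned}
\frac{\Gamma_\tau-1}q&=\max_{w\ge0}\Big[\frac{2\kappa w}{1+w}-\frac w{q\tau^2}\Big]-\kappa^2r^2+o(1)\\
&=\Big(\sqrt{2\kappa}-\frac1{\tau\sqrt q}\Big)_+^2-\kappa^2r^2+o(1).
\end{aligned}
$$

For $g$ close to one, this is negative if $\tau\le(1-\theta)\tau_c$ and positive if $\tau\ge(1+\theta)\tau_c$. Theorem 2 gives Corollary 2. ∎

### 3. Hebbian learning

For $u=0$, every mean-field solution with $kq<1$ has $\Gamma>1$, by Appendix B 1. Theorem 2 then gives Corollary 3(a).

For $k>1$ and $g$ slightly below one, (E1) has a nondegenerate solution $q_*\sim(1-g)/(k-1)$. Theorem 1(b) gives part (b).

For part (c), choose $\xi_0$ with $S>\ln(2-\theta)$. For large $k$, condition (5) holds for all $q\in[1/2,1]$, and $1-Y_q^2\le Ce^{-k/2}$. So $F$ maps this interval into its interior and has a fixed point there. As $k\to\infty$, $\Gamma_\tau\to0$ and $\Theta\to1$, uniformly in $\tau$ and $\operatorname{Re}z\ge0$. Theorem 3 applies. ∎
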